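\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\area}{area}
\allowdisplaybreaks

\begin{document}

\title{The Price of Frequency Division in Wireless Federated Learning with Unequal Local Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FLARE framework for wireless federated learning, devices run unequal numbers of local iterations and become ready to transmit at different times. Each nevertheless holds a fixed subband for the whole round. We determine how much this restriction can cost relative to the capacity region of the uplink.
Let $\Omega$ be the ratio of the longest to the shortest upload window, and let $c=1+\ln\Omega$. If the channel can carry $M$ devices, then, as $M\to\infty$, optimal frequency division serves a fraction $1-e^{-1/c}$ of them, and it attains FLARE's scheduling objective within a factor $\coth\frac{1}{2c}$. Both guarantees hold at every signal-to-noise ratio, and neither constant can be improved.
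They follow from a new area inequality for the Gaussian multiple-access channel with staggered starting times.
We also show that the dependence on $\Omega$ can be removed without interference cancellation. If the iteration counts can be adjusted, the worst-case factor in the objective lies between $4$ and $5.05$. If the subbands can shrink during the round, a constant fraction of the devices can be served with their iteration counts unchanged, provided that each needs only a small part of the band.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model by alternating between local computation and aggregation at a server~\cite{fedavg}. In wireless FL (WFL), the updates travel over a common uplink and must arrive before a deadline. The uplink therefore limits both the number of participants and the time that each can spend on training.

Xiao, Zhang, Ni and Wang~\cite{flare} introduced FLARE to accommodate devices of unequal speed. Device $i$ performs $\tau_i$ local iterations with a learning rate proportional to $1/\tau_i$. The base station (BS) selects a set $\mathcal M$ of $M$ devices so as to minimize
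\begin{equation}\label{eq:J}
J(\mathcal M)=\Big(\frac1M+\frac{\gamma}{M^2}\Big)\sum_{i\in\mathcal M}\frac1{\tau_i},
\end{equation}
where $\gamma\ge0$ is a constant. Uploading uses frequency-division multiple access (FDMA), and Theorem~3 of~\cite{flare} gives the best division of the band.

That division is optimal only among fixed ones. A subband is idle while its owner computes, and signals of different strengths are never superposed. Unequal local training and unequal channels, the two conditions for which FLARE was designed, are the conditions under which these restrictions matter. This paper asks how far the best FDMA schedule can fall short of what the channel permits, both in the number of participants and in the objective~\eqref{eq:J}.

\subsection{Related Work}
Bandwidth allocation for WFL has been studied with the aim of reducing energy~\cite{zeng} or training time~\cite{shi,luo}. These works optimize within FDMA. Other uplinks have also been considered. Time division and non-orthogonal access were optimized and compared numerically in~\cite{mo,bouzinis}. The authors of~\cite{song} showed that staggered batch sizes are optimal under time division. We know of no worst-case guarantee for an FDMA schedule against the capacity region when the devices finish computing at different times.

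For users that start together, the capacity region is classical, and FDMA attains the sum capacity when bandwidth is proportional to received power~\cite{cover,tse}. The loss of orthogonal access at low power was studied in~\cite{caire}, and its ergodic sum-rate loss in~\cite{wei}. These results do not cover users with equal payloads and unequal windows.

Several earlier ideas guide our analysis. The search for the largest possible gain of one scheme over another follows the extremal viewpoint of~\cite{chan}. Our rectangles come from the signal levels of the deterministic model~\cite{adt}, which approximates Gaussian channels at high signal-to-noise ratio (SNR). What is new is a choice of levels for which the resulting outer bound holds at every SNR, with no additive gap. Finally, transmitting at a constant rate over one's window is the analogue of the average-rate heuristic in processor scheduling~\cite{yds}.

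\subsection{Contribution and Organization}
Let $\Omega$ bound the ratio of any two upload windows, and put $c=1+\ln\Omega$. Our results are as follows.
\begin{itemize}
\item We prove an area inequality that bounds the number of devices on the uplink in terms of their FDMA spectral efficiencies (Theorem~\ref{thm:area}).
\item We find the exact asymptotic worst case of FDMA on a set of $M$ devices that the channel can carry. FDMA needs $c\ln M$ times the bandwidth to serve all of them. Within the given band, it serves a fraction $1-e^{-1/c}$ of them and loses a factor $\coth\frac1{2c}$ in~\eqref{eq:J} (Theorems~\ref{thm:upper} and~\ref{thm:tight}).
\item We show that FLARE's freedom to adjust the iteration counts reduces the last factor to a universal constant between $4$ and $5.05$ (Theorem~\ref{thm:trim}).
\item We give a time-varying orthogonal allocation whose guarantee does not depend on $\Omega$ (Theorem~\ref{thm:taper}).
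\end{itemize}

Section~II sets up the comparison. Section~III determines the price of FDMA, and Section~IV presents the two remedies. Section~V evaluates the constants, and Section~VI concludes. The longer proofs are in the appendices.

\textit{Notation:} We write $H_M=\sum_{k=1}^M1/k$ and $(z)_+=\max\{z,0\}$. The function $E(x)=(e^x-1)/x$ is strictly increasing for $x>0$.

\section{System Model}
We consider one training round and omit its index. As in~\cite{flare}, communication takes place at Shannon rates and the BS decodes every update separately.

\subsection{Local Computation and FDMA Uplink}
The bandwidth is $B$, the noise spectral density is $N_0$, and the deadline is $t_{\rm thr}$. Device $i$ computes for a time $t_i^{\rm comp}<t_{\rm thr}$, which is $\tau_i$ times a device-dependent constant. It then sends $S$ bits with power $p_i$ over a channel of amplitude gain $h_i$. Its normalized \emph{window} and its SNR are
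\[
w_i=\frac{B\,(t_{\rm thr}-t_i^{\rm comp})}{S\ln2},\qquad P_i=\frac{p_ih_i^2}{BN_0}.
\]

A device with $w_i\ln(1+P_i)<1$ misses the deadline even when it is alone. For every other device, the \emph{share} $b_i\in(0,1]$ is the smallest fraction of the band with which it meets the deadline. It is the unique solution of
\[
w_ib_i\ln(1+P_i/b_i)=1.
\]
The resulting spectral efficiency $x_i=\ln(1+P_i/b_i)$ satisfies
\begin{equation}\label{eq:x}
x_i=\frac1{w_ib_i},\qquad w_iP_i=E(x_i).
\end{equation}
A set $\mathcal A$ is \emph{FDMA-feasible} if $\sum_{i\in\mathcal A}b_i\le1$. Problem~P2 of~\cite{flare} is the minimization of $J$ over nonempty FDMA-feasible sets. We take $J$ as a given criterion and do not use the convergence analysis of~\cite{flare}.

\subsection{Capacity-Achieving Uplink}
Consider a Gaussian multiple-access channel with independent messages and no feedback. Its capacity region, in nats per second per hertz, consists of the nonnegative rates whose sum over every set $\mathcal A$ is at most $\ln(1+\sum_{i\in\mathcal A}P_i)$~\cite{cover}. For parallel channels with given powers, the region is obtained by adding these bounds set by set~\cite{tse}.

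The times $t_i^{\rm comp}$ cut the round into finitely many such channels. In each of them, a device that has finished computing may use power $p_i$. Let $s$ be the normalized time left before the deadline. A set $\mathcal M$ can deliver its updates if and only if
\begin{equation}\label{eq:mac}
|\mathcal A|\le\int_0^\infty\ln\Big(1+\sum_{i\in\mathcal A:\,w_i\ge s}P_i\Big)ds,
\quad\forall\mathcal A\subseteq\mathcal M.
\end{equation}
We call such a set \emph{decodable}. This benchmark includes time-varying allocation, superposition and interference cancellation. Subsets of decodable sets are decodable.

\subsection{Problem Formulation}
The \emph{spread} of a set is $\max_iw_i/\min_iw_i$. We study
\begin{align*}
\rho_{\rm bw}(M,\Omega)&=\sup\ \sum_{i\in\mathcal M}b_i,\\
\rho_{\rm dev}(M,\Omega)&=\inf\ \max_{\mathcal A}\ |\mathcal A|/M,\\
\rho_{\rm obj}(M,\Omega)&=\sup\ \min_{\mathcal A}\ J(\mathcal A)/J(\mathcal M).
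\end{align*}
The outer extrema range over all system parameters, including $\gamma$ and the integers $\tau_i$, and over all decodable sets $\mathcal M$ with $M$ devices and spread at most $\Omega$. The inner extrema range over the nonempty FDMA-feasible subsets of $\mathcal M$. Allowing FDMA to recruit devices outside $\mathcal M$ would not change these quantities, because $\mathcal M$ may be the whole population.

\section{The Price of Frequency Division}

\subsection{An Area Inequality}
Associate with device $i$ the rectangle $[0,w_i]\times[0,x_i]$, whose area is $1/b_i$. Let $\area(\mathcal A)$ be the area of the union of the rectangles of the devices in $\mathcal A$.

\begin{theorem}\label{thm:area}
Every decodable set $\mathcal A$ satisfies
\[
|\mathcal A|\le\area(\mathcal A).
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

For equal windows, Theorem~\ref{thm:area} is an elementary consequence of the sum-rate bound, and we claim no novelty for that case. For unequal windows, the integrand in~\eqref{eq:mac} can exceed the height of the union, since the powers of many devices add up. The proof handles this by an induction over all groups of devices with consecutive windows.

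\begin{corollary}\label{cor:profile}
Let $\mathcal M$ be decodable with spread at most $\Omega$, and sort its shares as $b_{(1)}\ge\dots\ge b_{(M)}$. With $c=1+\ln\Omega$,
\begin{equation}\label{eq:profile}
b_{(k)}\le\min\{1,c/k\},\qquad k=1,\dots,M.
\end{equation}
\end{corollary}
\begin{proof}
Let $w$ be the shortest window. The $k$ devices with the largest shares satisfy $x_i\le1/(b_{(k)}w_i)$. Theorem~\ref{thm:area} gives
\[
k\le\int_0^{\Omega w}\frac{ds}{b_{(k)}\max\{s,w\}}=\frac c{b_{(k)}}.\qedhere
\]
\end{proof}

\subsection{Guarantees for FDMA}
We state the guarantees in terms of~\eqref{eq:profile}, so that they can be reused in Section~IV.

\begin{theorem}\label{thm:upper}
Suppose that the shares of $\mathcal M$ satisfy~\eqref{eq:profile} for some $c\ge1$, and put $\theta=\tanh\frac1{2c}$.
\begin{enumerate}
\item[(a)] The shares sum to at most $cH_M$.
\item[(b)] Some FDMA-feasible subset of $\mathcal M$ has at least $\lfloor(1-e^{-1/c})M\rfloor$ devices.
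\item[(c)] For every $\gamma\ge0$ and all $\tau_i>0$, some nonempty FDMA-feasible subset $\mathcal A$ satisfies
\[
J(\mathcal A)\le\frac{J(\mathcal M)}{\max\{\theta-3/M,\ \theta/4\}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The subset in (b) need not be good for (c), because the devices with small shares may perform few iterations. For (c), we partition $\mathcal M$ into feasible blocks of geometrically decreasing size and take the best block.

\subsection{Tightness}
The three guarantees are asymptotically exact for every spread.

\begin{theorem}\label{thm:tight}
Fix $\Omega\ge1$ and let $c=1+\ln\Omega$. As $M\to\infty$,
\begin{align*}
\rho_{\rm bw}(M,\Omega)/\ln M&\to c,\\
\rho_{\rm dev}(M,\Omega)&\to1-e^{-1/c},\\
\rho_{\rm obj}(M,\Omega)&\to\coth\frac1{2c}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The extremal instances have very large and widely separated SNRs. A loss of order $\ln\Omega$, however, also occurs when every signal is weak.

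\begin{proposition}\label{prop:low}
For every $\Omega\ge1$, there is a decodable set of $1+\lfloor\log_6\Omega\rfloor$ devices, with spread at most $\Omega$ and all $P_i\le1/15$, of which FDMA can serve only one.
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

\noindent\textbf{Remark 1:}
The instances for $\rho_{\rm obj}$ have $\gamma/M\to\infty$. Then $J$ is asymptotically proportional to $M^{-2}\sum_i1/\tau_i$, the variance factor of the aggregated gradient. This is the regime of long training. With the learning rates of~\cite[Corollary~1]{flare}, the weight of the $M^{-2}$ term relative to the $M^{-1}$ term in~\cite[Lemma~1]{flare} grows as the square root of the number of rounds.

\smallskip
\noindent\textbf{Remark 2:}
The proof of Corollary~\ref{cor:profile} is symmetric in the two axes. Hence $\Omega$ may be replaced in~\eqref{eq:profile} by $\max_ix_i/\min_ix_i$. A large loss in participants requires both the windows and the spectral efficiencies to be widely spread.

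\smallskip
\noindent\textbf{Remark 3:}
Suppose that the benchmark may also redistribute each energy $w_iP_i$ within its window. If a set $\mathcal A$ that it serves has windows at most $v$ and efficiencies at most $x$, concavity gives $|\mathcal A|\le v\ln(1+|\mathcal A|E(x)/v)$. Equivalently, $|\mathcal A|\le vx$. Thus at most $e/\beta$ devices with shares at least $\beta$ have windows in $[v/e,v]$. At most $c$ such intervals cover all windows, so Theorem~\ref{thm:upper} applies with $ec$ in place of $c$.

\subsection{Latency}
Problem~P3 of~\cite{flare} minimizes the latency of a given set. For that criterion, unequal computing times add little to the worst case.

\begin{proposition}\label{prop:latency}
For a set of $M$ devices, let $t_{\rm F}$ and $t^*$ be the smallest deadlines at which it is FDMA-feasible and decodable, respectively. Then $H_M\le\sup t_{\rm F}/t^*\le H_M+1$.
\end{proposition}
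\begin{proof}
See Appendix D.
\end{proof}

\section{Scheduling without Dependence on the Spread}
We give two ways to remove the term $\ln\Omega$. Both keep the transmit powers unchanged and the transmissions orthogonal.

\subsection{Adjusting the Local Iterations}
A device with a very short window can lengthen it considerably by giving up part of its training. In this subsection, the counts $\tau_i$ are adjustable positive reals. Part (a) below preserves integrality when the counts are multiples of four.

\begin{theorem}\label{thm:trim}
Let $c_0=\frac43\ln4$.
\begin{enumerate}
\item[(a)] Let $\mathcal M$ be decodable, with any spread and with objective value $J_0$. If every $\tau_i$ is replaced by $\frac34\tau_i$, the new shares satisfy~\eqref{eq:profile} with $c=c_0$. Consequently, FDMA can serve $\lfloor0.41M\rfloor$ devices, and some FDMA-feasible subset has objective at most
\[
\Big(\tfrac43\coth\tfrac1{2c_0}+O(1/M)\Big)J_0,
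\]
where $\frac43\coth\frac1{2c_0}<5.05$ and the implied constant is absolute.
\item[(b)] The leading factor cannot be made smaller than $4$, even if FDMA chooses its subset and all iteration counts freely.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix E.
\end{proof}

\subsection{Tapering the Subbands}
If the counts must stay fixed, devices that start early can instead yield spectrum to those that start late. When a time $s\le w_i$ remains, give a selected device $i$ the fraction
\begin{equation}\label{eq:taper}
b_i(s)=2b_i\sqrt{s/w_i}
\end{equation}
of the band.

\begin{theorem}\label{thm:taper}
Let $\mathcal M$ be decodable, with any spread, and suppose that $b_i\le\delta<1/2$ for all $i\in\mathcal M$. There is a subset of at least
\[
\big(1-e^{-(1-2\delta)/6}\big)M
\]
devices whose fractions~\eqref{eq:taper} sum to at most one at all times. Every device in this subset meets the deadline.
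\end{theorem}
\begin{proof}
See Appendix F.
\end{proof}

The proof shows that selecting devices for~\eqref{eq:taper} amounts to scheduling jobs of length $2b_i/\sqrt{w_i}$ with due dates $1/\sqrt{w_i}$ on one machine. The Moore--Hodgson algorithm~\cite{moore} maximizes the number of on-time jobs. The BS can therefore run it on the whole population, without knowing $\mathcal M$.

The assumption $b_i\le\delta$ does not help fixed subbands. By~\eqref{eq:profile}, it excludes at most $c/\delta$ devices, which leaves the limit of $\rho_{\rm dev}$ unchanged.

\section{Numerical Values}
Table~\ref{tab} evaluates the limits in Theorem~\ref{thm:tight}. The entries are worst-case values computed from the formulas, and a particular network may lose much less.

\begin{table}[!t]
\caption{Asymptotic worst case of FDMA with fixed iteration counts}
\label{tab}
\centering
\begin{tabular}{l|ccccc}
\hline
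Spread $\Omega$ & 1 & 2 & 10 & 100 & 1000\\
\hline
Fraction of devices served & 0.632 & 0.446 & 0.261 & 0.163 & 0.119\\
Factor in the objective & 2.16 & 3.48 & 6.66 & 11.24 & 15.84\\
\hline
\end{tabular}
\end{table}

For $\Omega\ge4.5$, discarding a quarter of the local iterations gives a better worst-case objective than any FDMA selection that keeps them all. For small $\delta$, tapering guarantees about $15\%$ of the devices. This exceeds the guarantee of fixed subbands when $\Omega>e^5$.

\section{Conclusion}
We compared FLARE's FDMA uplink with the capacity region of the same channel. An area inequality gave the exact asymptotic worst case in bandwidth, participation and scheduling objective as a function of the spread of the upload windows. The loss grows logarithmically with the spread, and it becomes bounded when either the iteration counts or the subbands can be adjusted. We have not determined the best constant in Theorem~\ref{thm:trim}, and we do not claim that the constant in Theorem~\ref{thm:taper} is optimal.

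\section*{Appendix A\\Proof of Theorem~\ref{thm:area}}
We use induction on $k=|\mathcal A|\ge1$. Number the devices so that $w_1\le\dots\le w_k$, and put
\[
w_0=0,\qquad\Delta_l=w_l-w_{l-1},\qquad X_l=\max_{i\ge l}x_i.
\]
For $1\le i\le j\le k$, define
\[
a_{ij}=w_iX_i+\sum_{l=i+1}^j\Delta_lX_l.
\]
Then $\area(\{i,\dots,j\})\le a_{ij}$, and $a:=a_{1k}$ equals $\area(\mathcal A)$. The induction hypothesis gives
\begin{equation}\label{eq:ind}
j-i+1\le a_{ij}\qquad\text{for }(i,j)\ne(1,k).
\end{equation}
For $k=1$ this statement is empty, so the argument below also covers the base case.

Define
\begin{gather*}
u_i=\frac1{w_i}\sum_{l\le i}\Delta_le^{-X_l},\qquad v_i=E(X_i),\\
Z=\sum_{l=1}^k\Delta_l(1-e^{-X_l}).
\end{gather*}
By~\eqref{eq:x}, $w_iP_i\le v_i$. Applying the tangent bound $\ln z\le X_l+e^{-X_l}z-1$ in~\eqref{eq:mac} yields
\begin{align}
k&\le\sum_{l=1}^k\Delta_l\ln\Big(1+\sum_{i\ge l}P_i\Big)\notag\\
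&\le a-Z+\sum_{i=1}^kP_iw_iu_i\le a-Z+\sum_{i=1}^ku_iv_i.\label{eq:tangent}
\end{align}

The sequence $X_l$ is nonincreasing, and so is $v_l$. The sequence $u_l$ is nondecreasing, because it is a weighted running average of the nondecreasing sequence $e^{-X_l}$. With $u_0=v_{k+1}=0$, the weights
\[
\lambda_{ij}=(u_i-u_{i-1})(v_j-v_{j+1})
\]
are therefore nonnegative. They satisfy $u_lv_l=\sum_{i\le l\le j}\lambda_{ij}$. Summing over $l$ and using~\eqref{eq:ind}, we obtain
\begin{align}
\sum_lu_lv_l&=\sum_{i\le j}\lambda_{ij}(j-i+1)\notag\\
&\le\sum_{i\le j}\lambda_{ij}a_{ij}+\lambda_{1k}(k-a).\label{eq:layers}
\end{align}
Collecting the coefficient of each $X_l$ gives
\begin{align*}
\sum_{i\le j}\lambda_{ij}a_{ij}
&=\sum_lX_lv_l\big[w_l(u_l-u_{l-1})+\Delta_lu_{l-1}\big]\\
&=\sum_lX_lv_l\,(w_lu_l-w_{l-1}u_{l-1})\\
&=\sum_l(e^{X_l}-1)\Delta_le^{-X_l}=Z.
\end{align*}
Thus \eqref{eq:tangent} and \eqref{eq:layers} imply $k-a\le\lambda_{1k}(k-a)$. Since
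\[
\lambda_{1k}=e^{-X_1}E(X_k)\le\frac{1-e^{-X_1}}{X_1}<1,
\]
we conclude that $k\le a$.

\section*{Appendix B\\Proof of Theorem~\ref{thm:upper}}
Part (a) follows by summing~\eqref{eq:profile}.

Put $q=e^{-1/c}$, so that $\theta=(1-q)/(1+q)$ and $q>1/3$. For $1\le n\le M$, let $m=\max\{1,\lfloor(1-q)n\rfloor\}$. The devices of ranks $n-m+1,\dots,n$ form an FDMA-feasible set. This is clear if $m=1$. Otherwise $n-m\ge qn$, and
\[
\sum_{k=n-m+1}^nb_{(k)}\le c\ln\frac n{n-m}\le c\ln\frac1q=1.
\]
Taking $n=M$ proves (b).

For (c), remove this block and repeat with $n-m$ in place of $n$. Let $V(n)$ be the sum of the squared block sizes obtained from $n$ devices, so that $V(0)=0$ and $V(n)=m^2+V(n-m)$. We claim that
\begin{equation}\label{eq:V}
V(n)\ge\theta n^2-3n.
\end{equation}
Write $m=(1-q)n+\xi$, where $\xi>-1$. The identities $(1-q)^2+\theta q^2=\theta$ and $1-q-\theta q=\theta$ give
\begin{align*}
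m^2+\theta(n-m)^2&=\theta n^2+2\theta n\xi+(1+\theta)\xi^2\\
&\ge\theta n^2-2\theta n.
\end{align*}
Moreover, $(1-q)n<m+1\le2m$, so $2\theta n\le4m/(1+q)\le3m$. Hence~\eqref{eq:V} follows by induction. Since $V(M)\ge M$, we also have $4V(M)\ge V(M)+3M\ge\theta M^2$.

Let $\mathcal A_j$ be the blocks obtained from $n=M$. Let $m_j$ be their sizes, and put $J_{\min}=\min_jJ(\mathcal A_j)$. Then
\[
\sum_{i\in\mathcal A_j}\frac1{\tau_i}=\frac{m_j^2J(\mathcal A_j)}{m_j+\gamma}\ge\frac{m_j^2J_{\min}}{M+\gamma}.
\]
Summing over $j$ gives $M^2J(\mathcal M)\ge V(M)J_{\min}$. The two lower bounds on $V(M)$ prove (c).

\section*{Appendix C\\Proof of Theorem~\ref{thm:tight}}
Corollary~\ref{cor:profile} and Theorem~\ref{thm:upper} give one side of each limit. We construct instances for the other side. For $P\ge1$ and $b>0$, we will use
\begin{equation}\label{eq:high}
b\ln\Big(1+\frac Pb\Big)\le b\ln P+b\ln\Big(1+\frac1b\Big)\le b\ln P+1.
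\end{equation}

\textit{1) Construction.}
Fix $0<c'<c$. If $\Omega=1$, take $n=0$ and $\omega_0=1$. Otherwise, take $\omega_j=\Omega^{j/n}$ for $0\le j\le n$. Put $\omega_{-1}=0$ and
\[
\delta_j=\omega_j-\omega_{j-1},\qquad\alpha_j=\delta_j/\omega_j,\qquad\bar c=\sum_{j=0}^n\alpha_j.
\]
For $\Omega=1$, we have $\bar c=c$. For $\Omega>1$, we have $\bar c=1+n(1-\Omega^{-1/n})$, which tends to $c$. In either case, fix $n$ with $\bar c>c'$.

For a parameter $\Lambda>0$, consider candidate devices $(j,l)$ with $0\le j\le n$ and $l=1,2,\dots$, where
\[
w_{j,l}=\omega_j/\Lambda,\qquad P_{j,l}=e^{\Lambda l/\delta_j}.
\]
Every finite set of candidates is decodable. Indeed, if a subset contains $r\ge1$ devices with first index $j$, one of them has $l\ge r$. The interval $(\omega_{j-1}/\Lambda,\omega_j/\Lambda]$ then contributes at least $r$ to the integral in~\eqref{eq:mac}, and these intervals are disjoint. On the other hand, \eqref{eq:high} gives
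\[
b_{j,l}\ge(1-\Omega/\Lambda)\,\alpha_j/l.
\]

Let $\mathcal M$ consist of the $M$ candidates with the largest values of $\alpha_j/l$, numbered in decreasing order of these values. The number of candidates with $\alpha_j/l\ge\beta$ is
\[
\sum_j\lfloor\alpha_j/\beta\rfloor\ge\bar c/\beta-n-1.
\]
Hence the $k$th value is at least $\bar c/\nu_k$, where $\nu_k=k+n+1$. For sufficiently large $\Lambda$,
\begin{equation}\label{eq:hard}
b_k\ge c'/\nu_k,\qquad k=1,\dots,M.
\end{equation}
It follows that $\liminf\rho_{\rm bw}/\ln M\ge c'$.

\textit{2) Number of devices.}
Let $\mathcal A\subseteq\mathcal M$ be FDMA-feasible with $m\ge1$ devices, and put $U=\bigcup_{k\in\mathcal A}[\nu_k,\nu_k+1]$. This set has measure $m$ and lies in $[2,M']$, where $M'=M+n+2$. By~\eqref{eq:hard},
\begin{equation}\label{eq:U}
\ln\frac{M'}{M'-m}\le\int_U\frac{dz}z\le\sum_{k\in\mathcal A}\frac1{\nu_k}\le\frac1{c'}.
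\end{equation}
Thus $m\le(1-e^{-1/c'})M'$, and $\limsup\rho_{\rm dev}\le1-e^{-1/c'}$.

\textit{3) Objective.}
Set $\tau_k=N/(2\nu_k+1)$, where $N$ is a common multiple of the denominators. Choose the deadline and the device speeds to produce the prescribed windows.

Given $\mathcal A$, choose $0<z_1<z_2$ with $z_2-z_1=m$ and $\ln(z_2/z_1)=1/c'$. The function
\[
g(z)=z-(z_1+z_2)+\frac{z_1z_2}z=\frac{(z-z_1)(z-z_2)}z
\]
is negative for $z>0$ exactly on $(z_1,z_2)$. Hence $\int_Ug\ge\int_{z_1}^{z_2}g$. Together with~\eqref{eq:U}, this gives
\[
\sum_{k\in\mathcal A}\frac N{\tau_k}=2\int_Uz\,dz\ge z_2^2-z_1^2=m^2\coth\frac1{2c'}.
\]
Consequently,
\[
J(\mathcal A)\ge\frac\gamma N\coth\frac1{2c'},\qquad
J(\mathcal M)=\frac{(M+\gamma)(M+2n+4)}{MN}.
\]
Taking $\gamma=M^2$ yields $\liminf\rho_{\rm obj}\ge\coth\frac1{2c'}$. Letting $c'\uparrow c$ proves all three limits.

\section*{Appendix D\\Proofs of Propositions~\ref{prop:low} and~\ref{prop:latency}}
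\textit{Proposition~\ref{prop:low}.}
Take $P_1=1/15$ and choose $w_1$ so that $b_1=2/3$. For $k\le1+\lfloor\log_6\Omega\rfloor$, put $w_k=6^{k-1}w_1$ and choose $P_k$ so that $b_k=2/3$. No two of these devices fit in the band.

By~\eqref{eq:x}, $x_k$ and $w_kP_k$ are decreasing. Thus $P_{k+1}\le P_k/6$, and $I_k:=\sum_{j>k}P_j\le P_k/5$. Since $P_k\le1/15$,
\begin{align*}
\ln\Big(1+\frac{P_k}{1+I_k}\Big)&=\int_0^{P_k}\frac{dz}{1+I_k+z}\ge P_k-\tfrac7{10}P_k^2\\
&\ge P_k-\tfrac34P_k^2+\tfrac34P_k^3\\
&\ge\tfrac23\ln\big(1+\tfrac32P_k\big)=1/w_k.
\end{align*}
By telescoping the logarithm, the integrand in~\eqref{eq:mac} is at least $\sum_{k\in\mathcal A:w_k\ge s}1/w_k$. Its integral is therefore at least $|\mathcal A|$.

\smallskip
\textit{Proposition~\ref{prop:latency}.}
Sort the devices so that $P_1\le\dots\le P_M$, and put $T=Bt^*/(S\ln2)$. Applying~\eqref{eq:mac} to the first $k$ devices gives $k\le T\ln(1+kP_k)$. At the deadline $(H_M+1)t^*$, every window is at least $H_MT$. Give device $k$ the fraction $1/(kH_M)$ of the band. These fractions sum to one, and device $k$ delivers at least
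\[
(T/k)\ln(1+kH_MP_k)\ge1.
\]

For the lower bound, let the computing times tend to zero and take $P_l=e^{\Lambda l}$ for $1\le l\le M$. As in Appendix~C, this set is decodable with the common window $1/\Lambda$. By~\eqref{eq:high}, FDMA with the common window $r/\Lambda$ needs at least $(1-r/\Lambda)H_M/r$ times the band. This exceeds one for each fixed $r<H_M$ and all large $\Lambda$.

\section*{Appendix E\\Proof of Theorem~\ref{thm:trim}}
\textit{Part (a).}
Put $T=Bt_{\rm thr}/(S\ln2)$, and mark the new quantities by primes. The new windows are $w_i'=(T+3w_i)/4\ge w_i$. Hence $b_i'\le1$, and $x_i'\ge x_i$ by~\eqref{eq:x}.

Suppose that $k$ devices have $b_i'\ge\beta$. Each of them satisfies $x_i\le4/(\beta(T+3w_i))$. Theorem~\ref{thm:area}, applied with the original windows, gives
\[
k\le\int_0^T\frac{4\,ds}{\beta(T+3s)}=\frac{c_0}\beta.
\]
This proves~\eqref{eq:profile}. The new objective value of $\mathcal M$ is $\frac43J_0$, so the remaining claims follow from Theorem~\ref{thm:upper}. Numerically, $1-e^{-1/c_0}=0.417\ldots$ and $\frac43\coth\frac1{2c_0}=5.048\ldots$.

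\smallskip
\textit{Part (b).}
Take $\Lambda=(n+1)^2$ and $T=(n+1)/\Lambda$. For $1\le j\le n$ and $1\le l\le n+1-j$, let device $(j,l)$ have SNR $e^{\Lambda l}$. Choose its speed so that a window $\omega/\Lambda$ corresponds to $\tau=(n+1-\omega)/l$. There are $M=n(n+1)/2$ devices.

Give device $(j,l)$ the window $j/\Lambda$. The whole set is decodable, by the argument of Appendix~C with the intervals $((j-1)/\Lambda,j/\Lambda]$. The reciprocals of the counts sum to $(M+n)/2$. With $\gamma=M^2$, we obtain $J_0=(1+o(1))M/2$ as $n\to\infty$.

Now consider any FDMA schedule of $m$ devices, with second indices $l_i$, windows $\omega_i/\Lambda$ and shares $b_i$. By~\eqref{eq:high}, $\omega_ib_il_i\ge1-T=n/(n+1)$. Since $\omega_i(n+1-\omega_i)\le(n+1)^2/4$,
\[
\frac1{\tau_i}=\frac{l_i}{n+1-\omega_i}\ge\frac{4n}{(n+1)^3b_i}.
\]
The constraint $\sum_ib_i\le1$ implies $\sum_i1/b_i\ge m^2$. The objective is therefore at least
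\[
\frac{4n\gamma}{(n+1)^3}=(1-o(1))\,2M=(4-o(1))J_0.
\]

\section*{Appendix F\\Proof of Theorem~\ref{thm:taper}}
\textit{1) Delivery.}
The rate
\[
b\ln(1+P/b)=\int_0^P\frac{dz}{1+z/b}
\]
is a convex function of $1/b$. The average of $1/b_i(s)$ over $(0,w_i]$ equals $1/b_i$. By Jensen's inequality, the allocation~\eqref{eq:taper} delivers at least as much as the constant share $b_i$.

\textit{2) Fractional selection.}
Number the devices so that $w_1\ge\dots\ge w_M$. Put $\ell_i=2b_i/\sqrt{w_i}$ and $d_i=1/\sqrt{w_i}$. A selection $z\in\{0,1\}^M$ occupies the fraction $\sqrt s\sum_{i:w_i\ge s}\ell_iz_i$ of the band at time $s$. It therefore fits if and only if
\begin{equation}\label{eq:prefix}
\sum_{i\le n}\ell_iz_i\le d_n,\qquad n=1,\dots,M.
\end{equation}
Maximize $\sum_iz_i$ over $z\in[0,1]^M$, subject to~\eqref{eq:prefix} with $(1-2\delta)d_n$ in place of $d_n$. By linear programming duality, there are $y_n\ge0$ such that the optimum equals
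\begin{equation}\label{eq:dual}
(1-2\delta)Y+\sum_i(1-\kappa_i)_+,
\end{equation}
where $Y=\sum_ny_nd_n$ and $\kappa_i=\ell_i\sum_{n\ge i}y_n$.

Suppose that $k$ devices have $\kappa_i\ge\kappa>0$. For each of them and every $s\le w_i$,
\[
x_i=\frac2{\ell_iw_i^{3/2}}\le\frac2\kappa\sum_{n\ge i}\frac{y_n}{w_i^{3/2}}
\le\frac2\kappa\sum_{n=1}^M\frac{y_n}{\max\{s,w_n\}^{3/2}}.
\]
The last expression integrates to $6Y/\kappa$ over $s>0$. Theorem~\ref{thm:area} thus shows that the $k$th largest $\kappa_i$ is at most $6Y/k$. With $q=e^{-(1-2\delta)/6}$, the value~\eqref{eq:dual} is at least
\[
(1-2\delta)Y+\int_{qM}^M\Big(1-\frac{6Y}t\Big)dt=(1-q)M.
\]

\textit{3) Rounding.}
We round an optimal $z$ in the manner of pipage rounding~\cite{ageev}. Process $n=1,\dots,M$ in order. If two of $z_1,\dots,z_n$ are fractional, raise the one with the smaller $\ell_i$ and lower the other. Keep $\sum_i\ell_iz_i$ fixed, and stop when one of the two is integral. This does not decrease $\sum_iz_i$. At the end, round up the remaining fractional variable, if there is one.

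After step $n$, the sum $\sum_{i\le n}\ell_iz_i$ still has its original value, and at most one of its variables is fractional. Only that variable can change later. The sum therefore grows by at most $\max_{i\le n}\ell_i\le2\delta d_n$. The final selection satisfies~\eqref{eq:prefix} and contains at least $(1-q)M$ devices.

\end{document}
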